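# Is Dimensionality a Barrier for InfoNCE?

Claude

*Autonomous unpublished manuscript*

## Abstract

*When a relevance relation has a low-dimensional embedding with a large margin, do the minimizers of InfoNCE retrieve well?* Bangachev, Bresler, Kogan and Polyanskiy proved that a relation with margin $m$ on $n$ documents has a nearly optimal embedding in dimension $O(m^{-2}\log n)$. They also found in experiments that InfoNCE needs more dimensions than the sigmoid loss. We prove that the two losses are exponentially far apart at their global optima.

We construct relations with margin $m$ and $\log n\le 1/m$ on which, in every dimension from $1/m$ to $\exp(m^{-c})$, all near-minimizers of the sigmoid loss have recall close to one and all near-minimizers of InfoNCE have recall close to zero. Conversely, dimension $(\log n)^{O(m^{-1/2})}$ is always enough for InfoNCE on an $n\times n$ relation. A second construction embeds perfectly in constant dimension, yet InfoNCE fails on it in all dimensions from $\mathrm{polylog}(n)$ to $n^{\Omega(1)}$. The barrier disappears when the other relevant documents are removed from the softmax denominator.

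## 1 Introduction

### 1.1 Background and Motivation

A dense retriever maps queries and documents to vectors and ranks by inner product. Recent theory asks how many coordinates these vectors need [WBNL25, W+26]. The answer of [BBKP26] is reassuring: if a relation has margin $m$ in some dimension, then $O(m^{-2}\log n)$ dimensions retain almost all of that margin.

This is an existence theorem. Retrievers obtain their vectors by minimizing a loss, most often InfoNCE [OLV18, K+20, R+21]. In the experiments of [BBKP26], InfoNCE needs many more dimensions than the sigmoid loss [Z+23]. The authors suggest that the reason lies in the global minimizers of the two losses. This leads to our question.

> *Q: Once the dimension is large enough for a good embedding to exist, is it large enough for InfoNCE to prefer one?*

We answer it with unrestricted vectors, a trainable temperature and all relevance labels available. Encoder capacity, sample size and optimization therefore play no role.

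> *Informal Main Result: InfoNCE can need exponentially more dimensions than retrieval itself. With fewer, minimizing it can force the model to miss almost every relevant document.*

### 1.2 Mathematical Model and Problem Formulation

**Embeddings.** A matrix $A\in\{0,1\}^{N\times n}$ records which documents $i$ are relevant to which queries $j$. Query $j$ has $k_j\ge1$ relevant documents, and $|A|=\sum_jk_j$. An *embedding in dimension $d$* consists of unit vectors $U_j,V_i\in\mathbb R^d$ and an inverse temperature $t>0$. Its scores are $M_{ji}=t\langle U_j,V_i\rangle$.

The embedding has *margin* $m$ if $\langle U_j,V_i\rangle$ is at least $m$ on relevant pairs and at most $-m$ on all others. As in [BBKP26], $\mathsf m^{\mathsf{rd}}(d,A)$ denotes the best margin in dimension $d$. The *sign rank* $\mathsf{sr}(A)$ is the least $d$ for which it is positive.

**Losses.** We use the two losses of [BBKP26], divided by $|A|$:
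$$
\mathcal L_{\rm NCE}=\frac1{|A|}\sum_{A_{ji}=1}\log\frac{\sum_{i'}e^{M_{ji'}}}{e^{M_{ji}}},
\qquad
\mathcal L_{\rm sig}=\frac1{|A|}\sum_{j,i}\log\Big(1+e^{(-1)^{A_{ji}}(M_{ji}-b_0)}\Big).
$$
The bias $b_0$ is trainable. The *masked* InfoNCE loss restricts the inner sum to $i'=i$ and the documents irrelevant to $j$. An *$\eta$-minimizer* in dimension $d$ is an embedding whose loss is within $\eta$ of the infimum in that dimension.

**Recall.** Let each query return its $\lfloor\Lambda k_j\rfloor$ highest-scoring documents. We write $\mathrm{Rec}_\Lambda$ for the fraction of relevant pairs returned. All statements hold for every way of breaking ties.

For two of the three losses, the existence of a good embedding is enough. The short proof is in Appendix A.

**Proposition 1.** *If $d\ge\mathsf{sr}(A)$, every $\eta$-minimizer of the sigmoid loss or of masked InfoNCE has $\mathrm{Rec}_1\ge1-\eta/\log2$.*

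**Definition 1.** InfoNCE *$\delta$-fails* on $A$ in dimension $d$ if every $(\delta/280)^4$-minimizer of $\mathcal L_{\rm NCE}$ in that dimension has $\mathrm{Rec}_{1/\delta}\le\delta$.

For $\delta=0.01$, failure means that lists a hundred times longer than necessary miss 99% of the relevant pairs. The tolerance does not shrink with $n$ or $d$.

**Problem 1.** Given the margin or the sign rank of $A$, up to what dimension can InfoNCE fail?

### 1.3 Prior work

**Capacity of embeddings.** The bounds of [WBNL25, W+26, BBKP26, A+26] concern the existence of correct embeddings, and [WMSW26] concerns the difficulty of learning a query encoder. In our examples a correct embedding exists, and the objective prefers an incorrect one.

**Sigmoid and InfoNCE.** With one relevant document per query, the minimizers of both losses retrieve perfectly [BBNP25]. With several, [BBKP26] shows that the InfoNCE loss of a fixed correct embedding can diverge as $t\to\infty$. This does not determine how the minimizers rank. Gupta et al. [G+24] observe that the softmax pushes relevant documents toward equal scores. They propose the masked loss and demonstrate its benefit experimentally. On other tasks the softmax has been observed to use fewer dimensions than the sigmoid [UDO26]. We know of no earlier superpolynomial separation between the dimensions that the two losses need for retrieval.

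**Bottlenecks and consistency.** A low-rank softmax cannot represent every distribution [YDSC18, SW26], but an inexact distribution may still rank perfectly. With unrestricted scores, the multi-label softmax is consistent for precision at $k$ [MRRK19]. Consistency need not survive a restriction of the hypothesis class [LS13]. Limited dimension is a known cause of feature suppression [X+23], and logistic factorization can succeed at ranks where truncated SVD does not [CMST20]. Our lower bounds concern the rankings of all near-minimizers, at dimensions far above those that perfect retrieval requires.

### 1.4 Results

**Part 1: Main Result.** The dimension guarantee of [BBKP26] does not extend to embeddings selected by InfoNCE.

**Theorem 1.1 (Main Result).** *There is an absolute constant $c>0$ such that the following holds for every $\delta\in(0,1)$ and all sufficiently small $m>0$. There is $A\in\{0,1\}^{n\times n}$ with $\log n\le1/m$ such that, in every dimension*
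$$
1/m\le d\le\exp(m^{-c}),
$$
*we have $\mathsf m^{\mathsf{rd}}(d,A)\ge m$, and InfoNCE $\delta$-fails on $A$.*

By Proposition 1, the sigmoid loss succeeds throughout this range. All queries in the construction have the same number of relevant documents up to a factor $1+o(1)$, so the failure does not come from the weighting of queries.

**Part 2: Constant versus Polynomial Dimension.** If small margins are allowed, the gap is wider.

**Theorem 1.2.** *For every $\delta\in(0,1)$ there are constants $d_0,c>0$ and arbitrarily large matrices $A\in\{0,1\}^{n\times n}$ with $\mathsf{sr}(A)\le d_0$ on which InfoNCE $\delta$-fails in every dimension $(\log n)^C\le d\le n^c$. The constant $C$ is absolute.*

Both theorems also hold for the symmetric loss used in CLIP. If the inverse temperature is capped, the failure persists in all higher dimensions. Remark 1 makes these statements precise.

**Part 3: Dimensions that Suffice.**

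**Theorem 1.3.** *Let $n\ge3$ and $0<\eta\le1/2$. Every $\eta$-minimizer of InfoNCE in dimension $d$ has $\mathrm{Rec}_1\ge1-4\eta$ in each of the following cases.*

1. *$A$ has margin $m$ in some dimension and $d\ge(\log(nN)/\eta)^{C/\sqrt m}$, for an absolute constant $C$.*
2. *Every query has at most $k$ relevant documents and $d\ge2k+3$.*

Consider square relations with margin $m$ and $\log n\le 1/m$. By Theorems 1.1 and 1.3, the worst-case dimension beyond which InfoNCE succeeds is $\exp(m^{-\Theta(1)})$. For the sigmoid loss it is $m^{-O(1)}$.

The second case shows that the barrier needs queries with many relevant documents. In particular, the growth of dimension with $n$ in top-2 experiments is not caused by misranking at the global optimum with free temperature.

**Ideas of the proofs.** InfoNCE is a maximum-likelihood objective, and it sees $A$ only through linear statistics of the scores. We hide the relevant pairs in a much larger set of *decoys*, so that score matrices of moderate norm cannot profitably tell them apart. The best such model spreads its probability over the decoys. We then make a small class of documents relevant about twice as often as the rest. The decoys in this class outrank nearly all relevant documents.

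The main difficulty is that low rank does not bound the norm. Indeed, a correct embedding with a huge $t$ separates the decoys easily. We therefore add a negligible number of relevant pairs, which we call a *clamp*. InfoNCE must keep their scores nearly equal, and for a low-rank matrix this bounds the scores of the far more numerous decoys. The sigmoid loss only needs the clamp scores to be large, so it is unaffected.

## 2 From Decoys to Failure: The Main Reduction

We identify a set of pairs with its indicator matrix. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Functions act on matrices entrywise, $J$ is the all-ones matrix, and $\mathrm e(x)=e^{2\pi\mathrm ix}$.

### 2.1 Tools

For nonnegative matrices, let $\mathrm{KL}(\nu\|\mu)=\sum_{j,i}(\nu\log(\nu/\mu)-\nu+\mu)_{ji}$. Applying $\log x\ge1-1/x$ to $\sqrt{\nu/\mu}$ gives
$$
\mathrm{KL}(\nu\|\mu)\ge\|\sqrt\nu-\sqrt\mu\|_F^2. \tag{1}
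$$

Let $\gamma_2(Z)$ be the least $\kappa$ such that $Z_{ji}=\kappa\langle u_j,v_i\rangle$ for vectors of norm at most one. This is a norm. It is submultiplicative under entrywise products and unchanged by repeating rows or columns [LSS08]. The identity has $\gamma_2=1$, and a Boolean matrix with $p$ distinct rows has $\gamma_2\le\sqrt p$.

A *test* for a set of pairs is a matrix equal to $0$ on the set and at least $1$ elsewhere. A *separator* is at least $1$ on the set and at most $-1$ elsewhere. The *cost* of either is its $\gamma_2$ norm.

The next three lemmas are standard. They are forms of the multinomial–Poisson transformation [Bak94], the Johnson–Lindenstrauss lemma [JL84], and fingerprinting modulo primes (as in [CLV19]). Appendix A has the proofs.

**Lemma 1.** *For an embedding in dimension $d$, put $\mu_{ji}=k_je^{M_{ji}}/\sum_{i'}e^{M_{ji'}}$ and $Y=-\log\mu$. Then $\operatorname{rank}Y\le d+1$ and*
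$$
|A|\,\mathcal L_{\rm NCE}-\sum_jk_j\log k_j=\langle A,Y\rangle=\mathrm{KL}(A\|\mu)\le\mathrm{KL}(A\|e^M).
$$

**Lemma 2.** *If $\gamma_2(Z)\le\kappa$ and $0<\xi<1\le\kappa$, some embedding with $t=4\kappa$ and dimension $O(\kappa^2\xi^{-2}\log(nN))$ has all scores within $\xi$ of $Z$.*

**Lemma 3.** *Let $F(j,i)$ be an integer polynomial in integer coordinates of $j$ and $i$ that uses at most four coordinates of $j$. If $|F|\le2^h$ everywhere, with $h\ge2$ an integer, then $\{F=0\}$ has a test of cost $h^{O(1)}$.*

The clamp rests on the following lemma: a low-rank matrix that is small on most edges of an expander is small outside a few rows and columns. The proof rescales the matrix, in the spirit of Forster [For02], and then uses the trace argument of [Alo09].

**Lemma 4.** *Let $\Pi$ be a nonnegative $s\times s$ matrix with $\|\Pi-J/s\|\le\lambda$. Let $\tau>0$, and let $Y$ have rank at most $r$ and satisfy*
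$$
\frac1s\sum_{j,i}\Pi_{ji}\mathbf 1[|Y_{ji}|>\tau]\le\eta .
$$
*One can delete a fraction at most $\sqrt{2r\eta}+4r^2\lambda$ of the rows and of the columns so that all remaining entries satisfy $|Y_{ji}|\le\sqrt{2r}\,\tau$.*

*Proof.* Put $\tau'=\sqrt{2r}\,\tau$. Form the bipartite graph of entries with $|Y_{ji}|>\tau'$, weighted by $\log(|Y_{ji}|/\tau')$. Take a maximum-weight matching, with $\beta s$ edges. Its endpoints meet every edge, so it suffices to bound $\beta$.

Egerváry's duality theorem [Ege31] gives potentials $p_j,q_i\ge0$ such that $p_j+q_i$ is at least the weight of each edge, with equality on the matching. On the matched rows and columns define
$$
Z_{ji}=\pm e^{-p_j-q_i}Y_{ji}/\tau',
$$
choosing the sign of each row so that its matched entry is $1$. Set $Z=0$ elsewhere. Then $\operatorname{rank}Z\le r$ and $|Z|\le\min(1,|Y|/\tau')$.

The matching gives $\beta s\le\|Z\|_{\rm tr}\le\sqrt r\|Z\|_F$. The entrywise square $Z^{\circ2}$ has rank at most $r^2$ and Frobenius norm at most $\beta s$, so its trace norm is at most $r\beta s$. Hence
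$$
\tfrac1s\langle\Pi,Z^{\circ2}\rangle\ge\beta^2/r-\lambda r\beta .
$$
Wherever $|Y|\le\tau$ we have $Z^{\circ2}\le1/(2r)$. The sum of $\Pi$ over the matched rectangle is at most $s(\beta^2+\lambda\beta)$. Hence also
$$
\tfrac1s\langle\Pi,Z^{\circ2}\rangle\le\eta+(\beta^2+\lambda\beta)/(2r).
$$
Together these give $\beta^2\le2r\eta+4r^2\lambda\beta$, and the claim follows. ∎

### 2.2 Decoy systems

Fix $\delta$ and a power of two $\epsilon\in[\delta/280,\delta/140]$. Put $\rho=\epsilon^3=2^{-\ell}$. In Sections 2–4, asymptotics refer to an integer $r\to\infty$. Multiplicative constants may depend on $\epsilon$, while exponents written $O(1)$ are absolute.

**Definition 2.** A *decoy system* specifies, for each large $r$, a finite set $\Gamma$, nonempty sets $P_\alpha\subseteq H_\alpha\subseteq\Gamma^2$, and numbers $\rho_\alpha\in[0.9\alpha\rho,\,1.1\alpha\rho]$ for $\alpha=1,2$, with these properties.

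- **(D1)** $H_1\subseteq H_2$ and $|H_2|\le2|H_1|$. Every row and column of $H_2$ has $O(|P_1|/|\Gamma|)$ entries.
- **(D2)** Each $H_\alpha$ has a test $T_\alpha$ of cost $(\log|\Gamma|)^{O(1)}$.
- **(D3)** There is a real matrix $\Phi_\alpha$, supported on $P_\alpha$ and with entries at most $1$, such that
$$
\|P_\alpha-\Phi_\alpha\|_F^2=o(|P_\alpha|),\qquad\|\rho_\alpha H_\alpha-\Phi_\alpha\|\le r^{-26}|P_\alpha|/|\Gamma|.
$$

Thus, after a slight reweighting, $P_\alpha$ looks spectrally like a random subset of $H_\alpha$ of density $\rho_\alpha$. Summing the entries of the two differences in (D3) gives
$$
\rho_\alpha|H_\alpha|=(1+o(1))|P_\alpha|. \tag{2}
$$

**Proposition 2.** *Every decoy system yields matrices $A\in\{0,1\}^{n\times n}$, with $r|\Gamma|\le n\le(r|\Gamma|)^{O(1)}$, such that:*

1. *$\mathsf{sr}(A)\le\mathsf{sr}(P_1)+\mathsf{sr}(P_2)+39$.*
2. *If $P_1$ and $P_2$ have separators of cost $(\log n)^{O(1)}$, so does $A$.*
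3. *For large $r$, InfoNCE $\delta$-fails on $A$ whenever $(\log n)^C\le d<r$, where $C$ is absolute.*

*Proof.* **Step 1: The relation.** Put
$$
\sigma=\frac{(1-\epsilon)|P_1|+\epsilon|P_2|}{|\Gamma|^2},\qquad Q=r^{14}.
$$
Choose a prime $K\in[rQ/\sigma,2rQ/\sigma]$ and put $L=\lceil r^3\sqrt K\rceil\le K$. Queries and documents are both indexed by tuples
$$
(\gamma,f,a,b,y)\in\Gamma\times[1/\epsilon]\times\{0,\dots,L-1\}\times\{0,\dots,K-1\}\times[Q]^2,\qquad y=(u,v).
$$
We mark the coordinates of a document with primes. Document $i$ has *class* $\alpha(i)=2$ if $f'=1$, and class $1$ otherwise. Define
$$
g=aa'+b-b',\qquad F=(u-u')g-K(v-v').
$$
The relevant pairs are of two kinds:

- *Content pairs* have $y=y'$ and $(\gamma,\gamma')\in P_{\alpha(i)}$.
- *Clamp pairs* have $y\ne y'$ and $F=0$.

Every row contains a clamp pair: take $a'=0$, $b'=b$, $v'=v$ and $u'\ne u$. The same holds for columns.

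The pairs with $y=y'$ form $Q^2$ diagonal *blocks* of side $s=n/Q^2$. Call such a pair a *probe* if $K\mid g$. There are $n_0=Q^2s^2/K$ probes and $\sigma Kn_0$ content pairs. A clamp pair has $0<|u-u'|<K$. It therefore has $K\mid g$, and $y,y'$ lie on a line of slope $g/K$. So there are at most $Qn_0$ clamp pairs. They make up at most a $1/r$ fraction of the relevant pairs, and $|A|\le3rQn_0$.

For part 1, let $G_\alpha$ be a matrix of least rank that is positive on $P_\alpha$ and negative elsewhere. For $\Lambda'\gg\Lambda\gg1$, the matrix
$$
G_{\alpha(i)}(\gamma,\gamma')+\Lambda(u-u')^2-\Lambda'F^2
$$
has the sign pattern of $A$. Each column of $F$ lies in the span of the six functions $ua,\ ub-Kv,\ u,\ a,\ b,\ 1$. So the last two terms add at most $3+36$ to the rank.

For part 2, let the $G_\alpha$ be separators, and let $T_F$ be the test for $\{F=0\}$ from Lemma 3. Then $\mathbf 1[y=y']G_{\alpha(i)}+\mathbf 1[y\ne y'](1-2T_F)$ is a separator for $A$ of the required cost.

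**Step 2: An embedding that spreads over the decoys.** Let $\mathcal H_\alpha$ consist of the pairs with $y=y'$, document class $\alpha$, and $(\gamma,\gamma')\in H_\alpha$. Put
$$
\mu^*=\rho_1\mathcal H_1+\rho_2\mathcal H_2,\qquad S=\sum_{j,i}\mu^*_{ji}\log(1/\mu^*_{ji})=O(|A|).
$$
The matrix
$$
Z=\mathbf 1[y=y']\big(\log\rho_{\alpha(i)}-3(\log n)T_{\alpha(i)}\big)-3(\log n)\mathbf 1[y\ne y']T_F
$$
has $\gamma_2(Z)=(\log n)^{O(1)}$. Its exponential equals $\mu^*$ on $\mathcal H_1\cup\mathcal H_2$, equals $1$ on clamp pairs, and is at most $n^{-3}$ elsewhere. By (2), $\mathrm{KL}(A\|e^Z)=S+o(|A|)$. Changing each entry of $Z$ by at most $1/\log n$ changes this by $o(|A|)$. Lemma 2 realizes such scores in dimension $(\log n)^C$.

Now fix an $\epsilon^4$-minimizer in a dimension $(\log n)^C\le d<r$, with $\mu,Y$ as in Lemma 1. Then $\operatorname{rank}Y\le r$ and
$$
\mathrm{KL}(A\|\mu)\le S+(\epsilon^4+o(1))|A|. \tag{3}
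$$
The negative part $Y_-=\max(\log\mu,0)$ is at most $\min(\mu,\sqrt\mu)$, and the entries of $\mu$ sum to $|A|$. Consequently
$$
\|Y_-\|_F^2\le|A|,\qquad\sum_{A_{ji}=1}|Y_{ji}|\le\langle A,Y\rangle+2|A|=O(|A|). \tag{4}
$$

**Step 3: The clamp bounds the scores.** Fix all coordinates of a query and a document except $y$ and $y'$, in such a way that $K\mid g$. The slope $g/K$ is a nonnegative integer of size $O(r^6)$, so $O(r^6Q)$ lines of this slope cover $[Q]^2$. Divide the points of each line into groups of $r^4$. An $O(r^{-4})$ fraction of the points is left over.

Letting $y,y'$ range over one group gives an $r^4\times r^4$ submatrix of $Y$. Its diagonal entries are probes and its other entries are clamp pairs. These submatrices are pairwise disjoint.

By (4), only $O(|A|r^{-23})=O(n_0r^{-8})$ clamp pairs have $|Y|>r^{23}$. The submatrices containing them account for $O(n_0r^{-4})$ probes. In any other submatrix, at most $r$ diagonal entries have $|Y|>r^{24}$. Otherwise $Y$ would contain a strictly diagonally dominant, hence nonsingular, submatrix of order $r+1$. Altogether, an $O(r^{-3})$ fraction of the probes has $|Y|>r^{24}$.

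The probes of a block form an expander. Let $\Pi$ be their indicator multiplied by $K/s$. It is the tensor product of an averaging matrix in $(\gamma,f)$ with the matrix $L^{-1}\mathbf 1[K\mid aa'+b-b']$. The Fourier transform in $b\in\mathbb Z_K$ splits the latter into the matrices $L^{-1}(\mathrm e(\xi aa'/K))_{a,a'}$. For $\xi\ne0$, each is $L^{-1}$ times a submatrix of the $K\times K$ Fourier matrix. Therefore
$$
\|\Pi-J/s\|\le\sqrt K/L\le r^{-3}.
$$

Apply Lemma 4 to every block with $\tau=r^{24}$, and average using concavity of the square root. After deleting $O(n/r)$ rows and columns in total, every remaining block entry has $|Y|\le r^{25}$. Call the set of these entries $\mathcal G$. By (D1), each row and column of $\mathcal H_1\cup\mathcal H_2$ has $O(|A|/n)$ entries. Hence
$$
|(\mathcal H_1\cup\mathcal H_2)\setminus\mathcal G|=o(|A|). \tag{5}
$$

**Step 4: Every near-minimizer spreads over the decoys.** This step is an approximate form of the Pythagorean identity for information projections [Csi75]. On each block put $\Phi_{ji}=\Phi_{\alpha(i)}(\gamma,\gamma')$. There $\mu^*-\Phi$ is obtained from the two matrices $\rho_\alpha H_\alpha-\Phi_\alpha$ by repeating each row and column at most $s/|\Gamma|$ times. Its operator norm is thus $O(r^{-26}\sigma s)=O(r^{-26}|A|/n)$.

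The retained part of $Y$ in a block has trace norm at most $\sqrt r\cdot r^{25}s$. Summing over the blocks gives
$$
\Big|\sum_{\mathcal G}(\mu^*-\Phi)Y\Big|=O(r^{-1/2}|A|).
$$
On the blocks, $A-\Phi$ is nonnegative and has squared Frobenius norm $o(|A|)$. By Cauchy–Schwarz and (4), $\sum_{\mathcal G}(A-\Phi)Y\ge-o(|A|)$. Hence
$$
\sum_{\mathcal G}(A-\mu^*)Y\ge-o(|A|). \tag{6}
$$

Let $\nu$ equal $\mu^*$ on $\mathcal G$ and $A$ elsewhere. By (2), (5) and (6),
$$
\mathrm{KL}(A\|\mu)-\mathrm{KL}(\nu\|\mu)=\sum_{\mathcal G}\Big[(A-\mu^*)Y+\mu^*\log\frac1{\mu^*}+\mu^*-A\Big]\ge S-o(|A|). \tag{7}
$$
With (3), this gives $\mathrm{KL}(\nu\|\mu)\le(\epsilon^4+o(1))|A|$. The matrices $\nu$ and $\mu^*$ have entries in $[0,1]$, and they differ only on clamp pairs and on the set in (5). So (1) yields, for large $r$,
$$
\|\sqrt\mu-\sqrt{\mu^*}\|_F^2\le2\epsilon^4|A|,\qquad\sum_{j,i}|\mu_{ji}-\mu^*_{ji}|\le3\epsilon^2|A|. \tag{8}
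$$
The second bound follows from the first by Cauchy–Schwarz.

**Step 5: Recall collapses.** Call a pair *high* if $\mu_{ji}\ge1.44\rho$. Call it *misplaced* if it is high and lies in $\mathcal H_1$, or is not high and lies in $\mathcal H_2$. Since $\rho_1\le1.1\rho$ and $\rho_2\ge1.8\rho$, a misplaced pair contributes at least $\rho/60$ to the first quantity in (8). So there are at most $120\epsilon|A|$ misplaced pairs. Let $e_j$ be their number in row $j$.

Call row $j$ *thin* if it has fewer than $k_j/\epsilon$ high pairs. Such a row contains at most $k_j/\epsilon+e_j$ pairs of $\mathcal H_2$. Because $H_1\subseteq H_2$, it contains at most $1/\epsilon$ times that many pairs of $\mathcal H_1\cup\mathcal H_2$. Therefore
$$
\sum_i\mu^*_{ji}\le2.2(\epsilon k_j+\epsilon^2e_j).
$$
Since $\sum_i\mu_{ji}=k_j$, (8) gives
$$
\sum_{j\ \rm thin}k_j\le(3\epsilon^2+2.2\epsilon+264\epsilon^3)|A|\le7\epsilon|A|.
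$$

Within a row, $\mu$ and $M$ order the documents identically. In a row that is not thin, the top $k_j/\epsilon$ documents are therefore all high. So a returned relevant pair lies in a thin row, is misplaced, is a clamp pair, or is a content pair of class 2. By (D1) and (2), the last kind accounts for at most $6\epsilon|A|$ pairs. We conclude that
$$
\mathrm{Rec}_{1/\delta}\le\mathrm{Rec}_{1/\epsilon}\le133\epsilon+1/r\le\delta .
$$
As $\epsilon^4\ge(\delta/280)^4$, part 3 follows. ∎

**Remark 1.** The argument covers two common variants.

*Symmetric loss.* Suppose the loss is the sum of $\mathcal L_{\rm NCE}$ for $A$ and for $A^{\mathsf T}$. The embedding of Step 2 makes both divergences at most $S+o(|A|)$. Steps 3 and 4 apply equally to the column-normalized $\mu$, so by (7) both divergences of a near-minimizer are at least $S-o(|A|)$. Hence (3) still holds.

*Capped temperature.* Suppose $t\le t_{\max}$, where $(\log n)^C\le t_{\max}\le r$. The embedding of Step 2 respects this cap. In any dimension we have $\gamma_2(Y)\le2t+\log n\le3r$, so each block of $Y$ has trace norm at most $3rs$. Step 3 is then unnecessary, and the failure holds for all $d\ge(\log n)^C$.

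## 3 Large Margins Do Not Suffice: Proof of Theorem 1.1

We need a decoy system with cheap separators. A low-degree polynomial that is bounded on all Hamming weights can barely distinguish weight $0$ from weight $1$ [NS94]. To use this fact against an average loss, we need a set of strings in which every weight carries noticeable mass. The set must also be cheap to test and must reveal little else about the weight.

We build it from random permutations and parity sharing, two devices familiar from cryptography [Kil88, BIVW16]. We then pass to matrices by Sherstov's pattern matrix method [She11].

**The strings.** Let $D=\lceil52\log_2r\rceil+2$ and $W=D^5$. Choose $\zeta=2^{-\ell'}$ between $1024D^4/W^2$ and $2048D^4/W^2$. A bit string has the following parts.

- For each $h\in\mathbb Z_{D+1}$, it has a vector $z^{(h)}\in\{0,1\}^W$ and a matrix $R_h\in\{0,1\}^{W\times W}$. We require that $R_h$ be a permutation matrix and that $R_hz^{(h)}=z^{(h+1)}$. Write $z=z^{(0)}$, and call its Hamming weight the *level*.
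- It has $\ell$ *locks* of the first kind and $\ell'$ of the second kind. A lock is a string $x\in\{0,1\}^{D+1}$. Its *triggers* are all bits $z_a$ for the first kind, and all products $z_az_b$ with $a<b$ for the second kind. For each trigger $\theta$, the lock has certificate bits $c_0,\dots,c_{D+1}$. We require $c_0=0$ and $c_h=c_{h-1}\oplus\theta x_h$.

To *check* a lock is to require also that $c_{D+1}=0$ for each of its triggers. This forces $x$ to have even parity exactly when some trigger equals $1$.

Let $\mathsf H_1$ be the set of strings that meet these requirements with all locks checked. Let $\mathsf H_2$ be the larger set in which one fixed lock of the first kind is left unchecked. Let $\mathsf P_\alpha$ consist of the strings in $\mathsf H_\alpha$ of level at least $1$.

At level $w$, choose $z$ and any $D$ of the permutations freely. The remaining permutation then has $w!(W-w)!$ choices. This gives $(W!)^{D+1}$ choices in total, whatever $w$ is. Put $p=\alpha\rho$. Including the locks, the levels of $\mathsf H_\alpha$ have sizes proportional to
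$$
1\quad(w=0),\qquad p\quad(w=1),\qquad p\zeta\quad(2\le w\le W). \tag{9}
$$

**Lemma 5.** *If $\chi$ depends on at most $D$ bits, its mean on level $w$ of $\mathsf H_\alpha$ is a polynomial in $w$ of degree at most $2D$.*

*Proof.* Modify the uniform distribution on the level by making every checked lock even, whether or not it is triggered. The certificates of an untriggered lock vanish, and any $D$ bits of a random even string of length $D+1$ are uniform. So the mean of $\chi$ does not change. The lock strings now have a distribution that does not depend on $w$.

The function $\chi$ reads no bit of at least one $R_h$. By the count above, the other permutations are uniform and independent of $z$, and $z$ is uniform of weight $w$. Condition on those permutations and on the lock strings. Then $\chi$ is a function of at most $2D$ bits of $z$. A product of $h$ distinct bits of $z$ has mean $\binom wh/\binom Wh$, which is a polynomial of degree $h$ in $w$. ∎

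**Lemma 6.** *There are numbers $\omega_2,\dots,\omega_W$ with $|\omega_w|\le\zeta/2$ such that every polynomial $q$ of degree at most $2D$ satisfies*
$$
q(0)-q(1)=\sum_{w=2}^W\omega_wq(w).
$$

*Proof.* Let $q_*=\max_{[0,W]}|q|$. Markov's inequality for polynomials gives $|q'|\le8D^2q_*/W$ on $[0,W]$. Thus $|q|\ge q_*/2$ on a subinterval of length $W/(16D^2)$, which contains at least $W/(32D^2)$ integers $w\ge2$. It follows that
$$
|q(0)-q(1)|\le\frac{8D^2q_*}{W}\le\frac{512D^4}{W^2}\sum_{w=2}^W|q(w)|.
$$
The Hahn–Banach theorem supplies the coefficients. ∎

*Proof of Theorem 1.1.* Put $\rho_\alpha=p/(1+p)$. Define $\phi$ to be $0$ outside $\mathsf P_\alpha$, to be $1$ on level $1$, and to be $\rho_\alpha(1+\omega_w/(p\zeta))$ on level $w\ge2$. Then $|\phi|\le1$. By (9), $\phi$ differs from $1$ on at most a fraction $W\zeta=O(1/D)$ of $\mathsf P_\alpha$.

Let $\psi=\rho_\alpha\mathbf 1_{\mathsf H_\alpha}-\phi$. Take $\chi$ as in Lemma 5, with polynomial $q$. By (9) and Lemma 6, $\sum\psi\chi$ is proportional to
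$$
\rho_\alpha\Big(q(0)-q(1)-\sum_{w\ge2}\omega_wq(w)\Big)=0 .
$$
So all Fourier coefficients of $\psi$ of degree at most $D$ vanish. Taking $\chi=1$ gives $\rho_\alpha|\mathsf H_\alpha|\le|\mathsf P_\alpha|$, and hence $\sum|\psi|\le2|\mathsf P_\alpha|$.

Let $I$ be the set of bit positions, so that $D\le|I|\le D^{O(1)}$. Put $\Gamma=\mathbb Z_4^I$. A pair $(\gamma,\gamma')$ determines the string whose bit at $e\in I$ is $\mathbf 1[\gamma_e-\gamma'_e\in\{0,1\}]$. Let $H_\alpha,P_\alpha,\Phi_\alpha$ be the pullbacks of $\mathsf H_\alpha,\mathsf P_\alpha,\phi$. Every string occurs equally often in each row and column. Thus (D1) and the Frobenius bound in (D3) hold.

The matrix $\rho_\alpha H_\alpha-\Phi_\alpha$ is a convolution on $\mathbb Z_4^I$. Consider a character $\xi\in\mathbb Z_4^I$. Given the bit at $e$, the mean of $\mathrm i^{\xi_e(\gamma_e-\gamma'_e)}$ is $1$ if $\xi_e=0$, and $0$ if $\xi_e=2$. For odd $\xi_e$ it is $\pm(1+\mathrm i^{\xi_e})/2$, with the sign given by the bit. So every nonzero eigenvalue has modulus $|\Gamma|\,2^{-|E|/2}|\widehat\psi(E)|$ for some $E\subseteq I$ with $|E|>D$. Since $|\widehat\psi(E)|\le2|\mathsf P_\alpha|/2^{|I|}=2|P_\alpha|/|\Gamma|^2$, we get
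$$
\|\rho_\alpha H_\alpha-\Phi_\alpha\|\le2^{1-D/2}|P_\alpha|/|\Gamma|\le r^{-26}|P_\alpha|/|\Gamma|.
$$
This completes (D3).

The set $\mathsf H_\alpha$ is defined by $D^{O(1)}$ equations in the bits. Each has degree at most $4$, bounded integer coefficients and $O(W)$ terms. The sum of their squares pulls back to a test $T_\alpha$. Each of its monomials is a Boolean matrix with at most $4^8$ distinct rows, so the cost is $D^{O(1)}$. This proves (D2). Moreover, $2\sum_az_a-1-2WT_\alpha$ is a separator for $P_\alpha$ of cost $D^{O(1)}$.

Apply Proposition 2. We obtain $A$ with $\log n\le D^{O(1)}$ on which InfoNCE $\delta$-fails for $D^{O(1)}\le d<r$. Lemma 2 with $\xi=1/2$, applied to the separator of $A$, gives margin $D^{-O(1)}$ in dimension $D^{O(1)}$. Each row has $\sigma s$ content pairs and at most $Qs/K\le\sigma s/r$ clamp pairs, so the rows have nearly equal weight.

Finally take $r=\lfloor\exp(m^{-c})\rfloor+1$. For a small absolute $c$ and all small $m$, each bound $D^{O(1)}$ above is at most $1/m$. ∎

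## 4 Constant Sign Rank: Proof of Theorem 1.2

Here the decoys are the solutions of a quadratic equation, and relevance depends on the sign of the root. The equation is cheap to test modulo primes, while the sign is spectrally hidden. That constant sign rank is compatible with polynomially small discrepancy was shown in [HHL22].

We use the large sieve [MV73]: if real numbers $\theta_a$ are pairwise $\Delta$-separated modulo $1$, the matrix $(\mathrm e(\theta_aa'))_{a,\,0\le a'<B}$ has squared operator norm at most $B+1/\Delta$.

**Lemma 7.** *Let $B$ be large, $\lambda=B^{-1/7}$, and $\mathcal F_\theta=(\mathrm e(\theta aa'))_{0\le a,a'<B}$. If $\|\mathcal F_\theta\|\ge\lambda B$, then $\theta=p/q+\beta$ with integers $p,q$ such that $1\le q\le15\lambda^{-2}$ and $|\beta|\le2(\lambda B)^{-2}$.*

*Proof.* Dirichlet's theorem gives coprime $p,q$ with $q\le2B$ and $|\beta|\le1/(2Bq)$. Two points $\theta a$ whose indices differ modulo $q$ are at distance at least $1/(2q)$ modulo $1$. Any other two are at distance at least $|\beta|$.

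Split the rows into at most $3B/q$ runs of at most $q$ consecutive indices. The large sieve on each run gives $\|\mathcal F_\theta\|^2\le(3B/q)(B+2q)\le15B^2/q$. If $\beta\ne0$, the large sieve on all rows gives $\|\mathcal F_\theta\|^2\le5B+1/|\beta|$. Both claims follow. ∎

*Proof of Theorem 1.2.* Put $B=r^{189}$, so that $\lambda=r^{-27}$. Let $\Gamma_0$ consist of the integer tuples $(a_1,b_1,a_2,b_2)$ with $0\le a_e<B$ and $0\le b_e<B^2$. Define
$$
g_e=a_ea'_e+b_e-b'_e,\qquad H_0=\{g_1^2=g_2+2B^2\},\qquad\Sigma=\operatorname{sign}(g_1)\,H_0 .
$$
On $H_0$ we have $B<|g_1|<2B$. In a given row, the values $a_1',a_2',g_1$ determine the column. So every row of $H_0$ has at most $2B^3$ entries, and the same holds for columns. In particular $\|H_0\|\le2B^3$.

The average row has $\Omega(B^3)$ entries. Indeed, take $a_e,a'_e\le B/4$, $b_e\in[B^2/4,B^2/2]$, and any $g_1$ with $|g_1^2-2B^2|\le B^2/8$. The required values of $b'_1,b'_2$ are then in range.

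We claim that $\|\Sigma\|=O(\lambda B^3)$. Letting the coordinates $b_e$ range over $\mathbb Z$ can only increase the norm. The Fourier transform in these coordinates then gives
$$
\|\Sigma\|\le\sup_{\theta_1,\theta_2}\ 2\,\Big|\sum_{B<h<2B}\sin(2\pi\theta_1h)\,\mathrm e(\theta_2h^2)\Big|\ \|\mathcal F_{\theta_1}\|\,\|\mathcal F_{\theta_2}\|.
$$
If either matrix norm is below $\lambda B$, this expression is at most $2\lambda B^3$. Otherwise write $\theta_e=p_e/q_e+\beta_e$ as in Lemma 7. Split the range of $h$ into runs of length $q_1q_2=O(\lambda^{-4})$ and one shorter run. On a run starting at $h_0$, the summand is
$$
\mathrm e(\beta_2h_0^2)\,\sin(2\pi p_1h/q_1)\,\mathrm e(p_2h^2/q_2)+O(\lambda^{-6}/B).
$$
The main term is odd in $h$ and has period $q_1q_2$, so it sums to zero on each full run. The whole sum is therefore $O(\lambda^{-6})=O(\lambda B)$, which proves the claim.

Take $\Gamma=\Gamma_0^\ell$, $H_1=H_2=H_0^{\otimes\ell}$ and $\rho_\alpha=\alpha\rho$. Let $P_1$ require $g_1>0$ in all $\ell$ copies, and let $P_2$ require it in the first $\ell-1$. Each requirement replaces a tensor factor $H_0$ by $(H_0+\Sigma)/2$. Expanding the product gives
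$$
\|P_\alpha-\rho_\alpha H_\alpha\|=O(\lambda B^{3\ell}),\qquad\text{and hence}\qquad|P_\alpha|/|\Gamma|=\Theta(B^{3\ell}).
$$
So (D1) holds, and (D3) holds with $\Phi_\alpha=P_\alpha$. Summing the tests from Lemma 3 over the copies gives (D2).

For a large $\Lambda$, the matrix
$$
\ell-\sum_{h\le\ell+1-\alpha}\big(3-2g_1^{(h)}/B\big)^{2\ell}-\Lambda\sum_{h\le\ell}\Big(\big(g_1^{(h)}\big)^2-g_2^{(h)}-2B^2\Big)^2
$$
is positive on $P_\alpha$ and negative elsewhere. This is because, on $H_0$, the quantity $|3-2g_1/B|$ is below $1$ when $g_1>0$ and above $5$ when $g_1<0$. Each $g_e^{(h)}$ has rank at most $3$, so $\mathsf{sr}(P_\alpha)$ is bounded in terms of $\ell$ alone. Finally, $|\Gamma|=B^{6\ell}$ is polynomial in $r$. Proposition 2 completes the proof. ∎

## 5 Sufficient Dimensions: Proof of Theorem 1.3

In each row, match the relevant documents missing from the top $k_j$ with the irrelevant documents that appear there. If a matched couple has values $\mu\le\mu'$, it contributes $(1-\sqrt\mu)^2+\mu'\ge1/2$ to $\|A-\sqrt\mu\|_F^2$. By (1),
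$$
\mathrm{Rec}_1\ge1-2\,\mathrm{KL}(A\|\mu)/|A|.
$$
By Lemma 1, it is therefore enough to exhibit scores in dimension $d$ with $\mathrm{KL}(A\|e^M)\le\eta|A|$.

For the first case, let $G_{ji}=\langle U_j,V_i\rangle$ have margin $m$. Let $C_D$ be the Chebyshev polynomial of degree $D$, and put $Z=-\frac\eta4C_D(1-G)$. On relevant pairs, $|Z|\le\eta/4$. On the others, $Z\le-\frac\eta8(1+\sqrt{2m})^D$. This is below $-\log(2n/\eta)-1$ for some
$$
D=O\big(m^{-1/2}\log(\eta^{-1}\log n)\big).
$$
The recurrence $C_{h+1}=2xC_h-C_{h-1}$ and the bound $\gamma_2(1-G)\le2$ give $\gamma_2(Z)\le5^D$. Lemma 2 with $\xi=\eta/4$ produces scores in the stated dimension. Each relevant pair contributes at most $\eta/2$ to $\mathrm{KL}(A\|e^M)$, and the irrelevant pairs of a row contribute at most $\eta/2$ together.

For the second case we use the cyclic polytope, as in [W+26]. The matrix
$$
M_{ji}=-\Lambda\prod_{i':A_{ji'}=1}(i-i')^2
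$$
has rank at most $2k+1$. After rescaling, two extra coordinates make the vectors in its factorization unit vectors. It vanishes on relevant pairs and is at most $-\Lambda$ elsewhere, so $\mathrm{KL}(A\|e^M)\to0$ as $\Lambda\to\infty$. ∎

## 6 Limitations, Broader Impact, and LLM Usage Statement

The relations are worst-case constructions, and we do not measure the effect on real data. We treat the full softmax, so small batches of sampled negatives need a separate analysis. The lower bounds begin at polylogarithmic dimension and say nothing below it. The best exponent in Theorem 1.1 lies between a small positive constant and $1/2$, and we have not determined it.

The practical implication is that a dimension recommendation should specify the loss. Masking the other relevant documents removes the barrier, although it requires knowing which documents they are. We foresee no direct societal risk.

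This paper was written by a language model. The proofs have not been formally verified.

## A Proofs of Preliminary Claims

**Proof of Proposition 1.** Take an embedding with positive margin, set $b_0=0$ and let $t\to\infty$. Both losses tend to zero, so an $\eta$-minimizer has loss at most $\eta$. In each row, match every missed relevant document with a distinct returned irrelevant document, whose score is at least as large. For the sigmoid loss, one member of each couple contributes at least $\log2$ to the sum. For the masked loss, the relevant member does. So at most $\eta|A|/\log2$ relevant pairs are missed. ∎

**Proof of Lemma 1.** The matrix $Y+M$ is constant along rows, which gives the rank bound. The first equality is the definition of the loss. The second holds because $A$ and $\mu$ have the same sum and $A\log A=0$. For the inequality, multiply row $j$ of $e^M$ by $x>0$. That row's contribution to the divergence depends on $x$ through $-k_j\log x+x\sum_ie^{M_{ji}}$. The minimizing $x$ turns the row into the corresponding row of $\mu$. ∎

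**Proof of Lemma 2.** Write $Z_{ji}=\kappa\langle u_j,v_i\rangle$ with vectors in the unit ball. The Johnson–Lindenstrauss lemma maps these $N+n$ vectors into dimension $O(\kappa^2\xi^{-2}\log(nN))$ while changing every inner product, including each squared norm, by at most $\xi/\kappa$. Halve the images, so that their norms are at most one. Complete them to unit vectors using one new coordinate for the queries and another for the documents. Take $t=4\kappa$. ∎

**Proof of Lemma 3.** Sum the matrices $\mathbf 1[p\nmid F]$ over the first $h+1$ primes. A nonzero value of $F$ has at most $h$ prime divisors, so the sum is a test. Each summand has at most $p^4$ distinct rows, and $p=O(h^2)$. ∎
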